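\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bT}{\mathbf T}
\newcommand{\bX}{\mathbf X}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}

\title{One bit per entry suffices, up to logarithms, for every convex
class of well-conditioned Gaussian correlation matrices}
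\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a $p\times p$ covariance matrix from $n$ Gaussian
samples when the matrix lies in a known set $\cK$ and the error is measured in
an arbitrary norm. Suppose that $\cK$ is a convex set of correlation matrices
with eigenvalues in $[1/\kappa,\kappa]$, and that $n\gtrsim L^2$, where
$L=\log(2\kappa np)$. We show that one geometric quantity, the subgaussian
width of $\cK$, determines the minimax risk up to powers of $\kappa$ and $L$.
Moreover, keeping only the signs of the samples, without dithering, increases
this risk by a factor of at most $C\kappa^3L^2$. The upper bound in terms of
the width also holds for non-convex sets, with a small additive term. With two
dithered bits per entry, a similar bound holds for unknown variances and for
all distributions with the convex concentration property. Our estimators come
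from a minimax argument, and we make no claim of computational efficiency.
\end{abstract}

\section{Introduction}

Let $\bX^1,\dots,\bX^n$ be independent copies of
$\bX\sim\mathcal N(\mathbf 0,\bS)$ in $\R^p$. The sample covariance matrix
$\hat{\bS}_n=\frac1n\sum_k\bX^k(\bX^k)^\top$ satisfies the operator norm bound
\begin{align*}
  \E\|\hat{\bS}_n-\bS\|\lesssim\|\bS\|\Big(\sqrt{\frac pn}+\frac pn\Big),
\end{align*}
see \cite{vershynin}. Maly, Yang, Dirksen, Rauhut and Caire \cite{chapter}
single out two reasons why this is not enough in applications. First, $n$ is
often smaller than $p$, so that one has to exploit structure in $\bS$, and
usually several structures at once. Second, the samples may be available only
after coarse quantization, in the extreme case as $\sign(\bX^k)$.

These difficulties have mostly been addressed one structure and one norm at a
time. Here we describe the prior knowledge by a set $\cK$ of covariance
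matrices, so that combining structures means intersecting sets, and we fix any
norm $\tn{\cdot}$ on the symmetric matrices. The best achievable error is the
minimax risk
\begin{align*}
  R_n(\cK)=\inf_{\hat{\bS}}\ \sup_{\bS\in\cK}\
  \E\,\tn{\hat{\bS}(\bX^1,\dots,\bX^n)-\bS}.
\end{align*}
We write $R_n^{\rm sign}(\cK)$ if the estimator may only use
$\sign(\bX^1),\dots,\sign(\bX^n)$. Which feature of $\cK$ determines these
risks? Is there a structure that can be exploited at full precision but not
from signs?

We answer both questions, up to logarithms, for convex sets of
well-conditioned correlation matrices. The relevant feature is the
\emph{subgaussian width} $w(\cK,\sigma)$. This is the largest expected distance
between two independent copies of a random element of $\cK$ whose fluctuations
are subgaussian at scale $\sigma$. If the eigenvalues lie in
$[1/\kappa,\kappa]$ and $n\gtrsim L^2$, where $L=\log(2\kappa np)$, we prove
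\begin{align}\label{eq:main}
  \frac{w(\cK,n^{-1/2})}{\kappa\log(2p)}
  \ \lesssim\ R_n(\cK)\ \le\ R_n^{\rm sign}(\cK)
  \ \lesssim\ \kappa^2L\; w(\cK,n^{-1/2}).
\end{align}
The implicit constants are absolute. In particular, they depend neither on
$\cK$ nor on the norm, and $n$ may be far smaller than $p$.

\subsection{Outline and Notation}

Section \ref{sec:mimo} explains how convex classes arise in massive MIMO.
Section \ref{sec:structure} introduces the width, proves the lower bound in
\eqref{eq:main}, and evaluates the width for two combined structures. Section
\ref{sec:quant} proves the upper bounds for quantized samples.

The letters $c,C$ denote positive absolute constants which may change between
occurrences, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|$,
$\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms,
$\odot$ for the entry-wise product, and $\boldsymbol 1$ for the all-ones
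matrix. Scalar functions act entry-wise. The symmetric matrices form a
Euclidean space with inner product
$\langle\bA,\mathbf B\rangle=\mathrm{tr}(\bA\mathbf B)$. The diameter of $\cK$
in $\tn{\cdot}$ is $\diam(\cK)$. A correlation matrix is a covariance matrix
with unit diagonal.

We denote the Kullback--Leibler divergence by $D(P\|Q)$ and mutual information
by $I(U;V)$. Besides the chain rule, data processing, and Pinsker's inequality
$\mathrm{TV}(P,Q)^2\le D(P\|Q)/2$, we use
\begin{align}
  \E_Pf&\le D(P\|Q)+\log\E_Qe^f,
  &&\text{with equality if } \mathrm dP\propto e^f\,\mathrm dQ,
  \label{eq:gibbs}\\
  I(U;V)&\le\E\,D(P_{V|U}\|Q),
  &&\text{with equality if $Q$ is the law of $V$.}\label{eq:radius}
\end{align}

\section{Motivation --- Massive MIMO}\label{sec:mimo}

In the uplink model of \cite{chapter}, a base station with $M$ antennas
receives independent circularly symmetric complex Gaussian vectors with
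covariance
\begin{align*}
  \int_{-1}^1\gamma(\xi)\,\mathbf a(\xi)\mathbf a(\xi)^{\mathsf H}\,
  \mathrm d\xi+N_0\bI .
\end{align*}
Here $\gamma\ge0$ is the angular scattering function, $N_0$ is the noise power,
and the array response $\mathbf a(\xi)$ has entries of modulus one. Much of
what one knows about $\gamma$ is convex: bounds on its height or its
smoothness, a sector containing its support, or membership in the cone
generated by a dictionary. Suppose that the total power $P=\int\gamma$ is
fixed. After separating real and imaginary parts and normalizing, any
combination of such constraints gives a convex set $\cK$ of correlation
matrices with $p=2M$. This holds for every array geometry.

The smallest eigenvalue of these matrices is at least $N_0/(P+N_0)$. For a
uniform linear array with half-wavelength spacing, Parseval's identity bounds
the largest one by $(2\sup\gamma+N_0)/(P+N_0)$. Thus $\kappa$ does not grow
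with $M$ under diffuse scattering at a fixed signal-to-noise ratio. In this
situation, \eqref{eq:main} says that one-bit converters lose only logarithmic
factors against the best full-precision method. Strong line-of-sight paths make
$\kappa$ grow with $M$. We show in Section \ref{sec:sign} that a large
eigenvalue can indeed cause a polynomial loss.

\section{Estimation of structured covariance matrices}\label{sec:structure}

Minimax rates are known for many individual classes, such as bandable, sparse
and Toeplitz matrices; see the survey \cite{cairenzhou}. Upper bounds which
combine Toeplitz structure with sparsity appear in \cite{kabanava,chapter}.

The general theories that we know of restrict either the loss or the set.
Metric entropy governs the rate for Hellinger-type losses
\cite{birge,yangbarron}, which here correspond to the Frobenius norm. In the
Gaussian sequence model, Neykov \cite{neykov} determined the rate for every
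convex set under the Euclidean loss, and Donoho \cite{donoho} did so for a
single linear functional. Juditsky and Nemirovski \cite{juditsky} showed that
linear estimators are nearly optimal if both the set and the dual unit ball are
spectratopes. To our knowledge, no characterization was available for an
arbitrary convex set together with an arbitrary norm.

\subsection{Convex structures}

We call a random element $\theta$ of a Euclidean space
\emph{$\sigma$-subgaussian} if
\begin{align*}
  \E\exp\langle a,\theta-\E\theta\rangle\le\exp(\sigma^2|a|^2/2)
  \quad\text{for all } a,
\end{align*}
where $|\cdot|$ is the Euclidean norm. The scale $\sigma$ is absolute, not
relative to the covariance of $\theta$.

\begin{definition}
The \emph{subgaussian width} of a non-empty set $\cK$ of symmetric matrices is
\begin{align*}
  w(\cK,\sigma)=\sup\ \E\,\tn{\bS-\bS'}.
\end{align*}
The supremum runs over all $\sigma$-subgaussian random matrices $\bS$ that take
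finitely many values in $\cK$, and $\bS'$ is an independent copy of $\bS$.
\end{definition}

The width is non-decreasing in $\sigma$. Shrinking $\bS$ towards its mean shows
that
\begin{align}\label{eq:scaling}
  w(\cK,u\sigma)\le u\,w(\cK,\sigma)\quad\text{for convex $\cK$ and } u\ge1 .
\end{align}
Uniform distributions on two points show that
\begin{align}\label{eq:diam}
  \diam(\cK)\le2\,w(\cK,\rho)
  \quad\text{if $\cK$ has Frobenius diameter at most } 2\rho .
\end{align}

\begin{theorem}\label{thm:lower}
Let $\cK$ be a convex set of $p\times p$ covariance matrices whose eigenvalues
are at least $1/\kappa$. Then, for every norm and every $n\in\N$,
\begin{align*}
  R_n(\cK)\gtrsim\frac1{\log(2p)}\;w\Big(\cK,\frac1{\kappa\sqrt n}\Big).
\end{align*}
\end{theorem}

A subgaussian prior need not be a hard prior itself, since non-linear
statistics of the data may reveal the features that the norm measures. The
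proof therefore replaces the prior repeatedly by the law of its posterior mean.
Each step moves the matrix by at most twice the risk and halves its variance.

\begin{proof}
Put $\sigma=1/(\kappa\sqrt n)$, let $P_{\bS}$ be the law of the $n$ samples,
and let $\hat{\bS}$ be an estimator with risk at most $R$ on $\cK$. The
divergence $D(P_{\bS}\|P_{\bM})$ is the Bregman divergence of
$-\frac n2\log\det$. On $\cK$, the second derivative of this function in a
direction $\bD$ is at most $\frac n2\kappa^2\|\bD\|_F^2$. Hence
\begin{align}\label{eq:KL}
  D(P_{\bS}\|P_{\bM})\le\frac{\|\bS-\bM\|_F^2}{4\sigma^2},
  \qquad \bS,\bM\in\cK .
\end{align}
If $\|\bS-\bM\|_F\le\sigma$, then $\mathrm{TV}(P_{\bS},P_{\bM})\le\frac12$.
Integrating the triangle inequality against $\min\{P_{\bS},P_{\bM}\}$ then
gives $\tn{\bS-\bM}\le4R$. Applying this on the segment from $\bM$ to $\bS$, we
obtain
\begin{align}\label{eq:twopoint}
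  \tn{\bS-\bM}\le4R\,\big(1+\|\bS-\bM\|_F/\sigma\big)
  \quad\text{for all }\bS,\bM\in\cK .
\end{align}

Let $\bS_0$ be $\sigma$-subgaussian with finitely many values in $\cK$, and let
$\bM=\E\bS_0$. Given $\bS_j$, draw data $\mathcal X_j\sim P_{\bS_j}$ and set
$\bS_{j+1}=\E[\bS_j\mid\mathcal X_j]$. Every $\bS_j$ has mean $\bM$, lies in
$\cK$ by convexity, and is $\sigma$-subgaussian by Jensen's inequality.
Jensen's inequality also gives
\begin{align}\label{eq:move}
  \E\,\tn{\bS_j-\bS_{j+1}}
  \le\E\,\tn{\bS_j-\hat{\bS}(\mathcal X_j)}
    +\E\,\tn{\hat{\bS}(\mathcal X_j)-\bS_{j+1}}\le2R .
\end{align}

Write $v_j=\E\|\bS_j-\bM\|_F^2$. Apply \eqref{eq:gibbs} with $P$ the posterior
law of $\bS_j$ given $\mathcal X_j$, with $Q$ its prior law, and with
$f=\sigma^{-2}\langle\bS_{j+1}-\bM,\,\cdot-\bM\rangle$. This yields
$\|\bS_{j+1}-\bM\|_F^2\le2\sigma^2D(P\|Q)$. Taking expectations and using
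\eqref{eq:radius} and \eqref{eq:KL}, we get
\begin{align*}
  v_{j+1}\le2\sigma^2I(\bS_j;\mathcal X_j)
  \le2\sigma^2\,\E\,D(P_{\bS_j}\|P_{\bM})\le v_j/2 .
\end{align*}
The variance of $\bS_0$ is at most $\sigma^2$ in every unit direction, so
$v_0\le p^2\sigma^2$. Thus $v_t\le\sigma^2$ for $t=\lceil2\log_2p\rceil$, and
\eqref{eq:twopoint} gives $\E\,\tn{\bS_t-\bM}\le8R$. Together with
\eqref{eq:move}, this shows $\E\,\tn{\bS_0-\bM}\le(2t+8)R$. Hence
$w(\cK,\sigma)\le(4t+16)R$.
\end{proof}

\subsection{Toeplitz covariance matrices and combined structures}

The width is often easy to evaluate. We illustrate this with the two
combinations discussed in \cite{chapter}: Toeplitz and sparse, and Toeplitz and
of low effective rank.

\begin{proposition}\label{prop:examples}
Let $p\ge5$.
\begin{enumerate}
\item[(i)] Let $q\in[0,1)$, and let $\cK$ be any set of symmetric Toeplitz
matrices with $\Sigma_{i,j}=0$ for $|i-j|\ge p/2$ and
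$\sum_i|\Sigma_{i,1}|^q\le s$, where $0^0=0$. In the operator norm,
\begin{align*}
  w(\cK,\sigma)\lesssim s\,\big(\sigma^2\log(p)/p\big)^{(1-q)/2}.
\end{align*}
\item[(ii)] Let $r\ge1$, and let $\cK$ consist of all Toeplitz correlation
matrices with $\|\bS-\bI\|\le\frac12$ and $\|\bS-\bI\|_*\le r$. In the Schatten
norm of order $\alpha\in[1,\infty]$,
\begin{align*}
  \frac{\min\{r\sqrt n,p\}^{1/\alpha}}{\sqrt n}\lesssim w(\cK,n^{-1/2})
  \lesssim\log(p)\,\frac{\min\{r\sqrt n,p\}^{1/\alpha}}{\sqrt n}.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
The difference $\bD=\bS-\bS'$ is centered, Toeplitz and
$\sqrt2\sigma$-subgaussian. Let $\delta_k$ be its value on the diagonals
$|i-j|=k$.

(i) For $k<p/2$, the number $\delta_k$ is an average of at least $p/2$ entries
of $\bD$. Hence $\E\max_k|\delta_k|\lesssim\sigma\sqrt{\log(p)/p}$. The claim
follows from
$\|\bD\|\le2\sum_k|\delta_k|\le4s\max_k|\delta_k|^{1-q}$ and Jensen's
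inequality.

(ii) We have $\|\bD\|\le\max_x|f(x)|$, where
$f(x)=\sum_{|k|<p}\delta_{|k|}\cos(kx)$. By Bernstein's inequality for
trigonometric polynomials, this maximum is at most twice the maximum over $8p$
equispaced points. Each $f(x)$ is a linear functional of $\bD$ of squared norm
at most $\sum_{|k|<p}(p-|k|)^{-1}\lesssim\log p$. Thus
$\E\|\bD\|\lesssim\log(p)/\sqrt n$. The upper bound follows because the
Schatten norm of $\bD$ is at most
$\min\{(2r)^{1/\alpha}\|\bD\|^{1-1/\alpha},\,p^{1/\alpha}\|\bD\|\}$.

For the lower bound, let $\mathbf P_l$ have entries
$\frac2p\cos(2\pi l(i-j)/p)$, for $1\le l<p/2$. These are mutually orthogonal
projections of rank two. Put
$k=\min\{\lfloor r\sqrt n\rfloor,\lfloor(p-1)/4\rfloor\}$ and
\begin{align*}
  \bS=\bI+\frac1{4\sqrt n}\sum_{l=1}^k\varepsilon_l
  (\mathbf P_{2l-1}-\mathbf P_{2l})
\end{align*}
with independent uniform signs $\varepsilon_l$. This matrix lies in $\cK$ and
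is $n^{-1/2}$-subgaussian. By Jensen's inequality,
$\E\,\tn{\bS-\bS'}\ge\E\,\tn{\bS-\bI}=(4k)^{1/\alpha}/(4\sqrt n)$.
\end{proof}

\section{Estimation from quantized samples}\label{sec:quant}

Dirksen, Maly and Rauhut \cite{dmr} proved operator norm bounds for sign
quantization and for a dithered two-bit quantizer, allowing for a known mask.
Later work treats sparse matrices \cite{chenwang}, data-driven dithering
\cite{tuningfree}, and Toeplitz matrices under dithering \cite{xuyang} or a
fixed threshold \cite{chengchen}. These papers analyze explicit estimators for
particular structures and norms. We instead bound the minimax risk by the
width, for all structures and norms at once.

A random vector $\mathbf Y$ has the \emph{convex concentration property} with
constant $K$ if
$\Pr[|\phi(\mathbf Y)-\E\phi(\mathbf Y)|\ge u]\le2e^{-u^2/K^2}$ for all $u>0$
and all convex $1$-Lipschitz functions $\phi$. If such a vector is centered,
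then
\begin{align}\label{eq:HW}
  \E\exp\big\langle\bA,\mathbf Y\mathbf Y^\top
  -\E\mathbf Y\mathbf Y^\top\big\rangle\le\exp\big(CK^4\|\bA\|_F^2\big)
  \quad\text{whenever }\|\bA\|\le c/K^2 .
\end{align}
This is Adamczak's Hanson--Wright inequality \cite{adamczak}, converted from a
tail bound by \cite[Theorem 2.3]{blm}.

\subsection{Sign quantization}\label{sec:sign}

Signs carry no information on the variances, so we consider correlation
matrices.

\begin{theorem}\label{thm:sign}
Let $\cK$ be any non-empty set of $p\times p$ correlation matrices with
eigenvalues in $[1/\kappa,\kappa]$, and let $L=\log(2\kappa np)$. If
$n\ge CL^2$, then, for every norm,
\begin{align*}
  R_n^{\rm sign}(\cK)\le w\Big(\cK,\frac{C\kappa^2L}{\sqrt n}\Big)
  +\frac{\diam(\cK)}{\kappa np}.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:main}
If, in addition, $\cK$ is convex, then \eqref{eq:main} holds. In particular,
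\begin{align*}
  R_n^{\rm sign}(\cK)\lesssim\kappa^3L^2\,R_n(\cK).
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{eq:diam} and \eqref{eq:scaling},
$\diam(\cK)\le2w(\cK,p)\le2p\sqrt n\,w(\cK,n^{-1/2})$. Now combine Theorems
\ref{thm:lower} and \ref{thm:sign} with \eqref{eq:scaling}.
\end{proof}

Let us apply these results to Proposition \ref{prop:examples}. For
well-conditioned correlation matrices in the non-convex class (i), signs
achieve the error $s\,(np)^{-(1-q)/2}$ up to logarithms. This is the rate that
\cite{chapter} obtains from unquantized samples. For the class (ii) we get
matching bounds, up to logarithms, in every Schatten norm. In the Frobenius
norm, the rate is $\min\{\sqrt r\,n^{-1/4},\sqrt{p/n}\}$ both with and without
quantization.

\paragraph{The role of $\kappa$.} Corollary \ref{cor:main} cannot hold without
a power of $\kappa$. Let $p\ge2$ and
$\cK=\{(1-x)\bI+x\boldsymbol 1:\frac14\le x\le\frac12\}$, for which $\kappa$ is
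of order $p$. Projecting the samples orthogonally to the all-ones vector gives
$n(p-1)$ independent $\mathcal N(0,1-x)$ variables. Thus
$R_n(\cK)\lesssim\tn{\boldsymbol 1-\bI}/\sqrt{np}$. On the other hand,
$\sign(\bX)$ has the law of $(\sign(\xi+Z_i))_{i\le p}$, where
$\xi\sim\mathcal N(0,\frac x{1-x})$ and the $Z_i$ are independent standard
Gaussians. The signs are therefore no more informative than $n$ copies of
$\xi$. The two-point argument leading to \eqref{eq:twopoint} gives
$R_n^{\rm sign}(\cK)\gtrsim\tn{\boldsymbol 1-\bI}/\sqrt n$, which is larger by
a factor of order $\sqrt p$.

\paragraph{A nearly unbiased statistic.} The proof of Theorem \ref{thm:sign}
uses the quantizer only through the following lemma. The covariance splitting
in its first step is due to Barber and Kolar \cite[Lemma 4.5]{barber}; see also
\cite{zou}.

\begin{lemma}\label{lem:stat}
Let $m,J\in\N$. There is a symmetric matrix $\bT$, which is a fixed function of
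the signs of $m+J$ samples, with the following property. For every correlation
matrix $\bS$ with eigenvalues in $[1/\kappa,\kappa]$, we have
$\|\E\bT-\bS\|_F\le Cp\,2^{-J}$ and
\begin{align*}
  \E\exp\langle\bA,\bT-\E\bT\rangle\le\exp\big(C\kappa^4\|\bA\|_F^2/m\big)
  \quad\text{whenever }\|\bA\|\le cm/\kappa^2 .
\end{align*}
\end{lemma}

\begin{proof}
We first show that $\sign(\bX)$ has the convex concentration property with
constant $C\kappa$. Write $\bX=\mathbf V+\kappa^{-1/2}\mathbf Z$, where
$\mathbf V\sim\mathcal N(\mathbf 0,\bS-\bI/\kappa)$ and
$\mathbf Z\sim\mathcal N(\mathbf 0,\bI)$ are independent. For a convex
$1$-Lipschitz function $\phi$, put
$F_{\mathbf v}=\phi(\sign(\mathbf v+\kappa^{-1/2}\mathbf Z))$ and
$h(\mathbf v)=\E F_{\mathbf v}$. For fixed $\mathbf v$ the signs are
independent. By Talagrand's convex concentration inequality \cite{blm},
$F_{\mathbf v}-h(\mathbf v)$ is therefore $C$-subgaussian. Differentiating the
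Gaussian density gives
\begin{align*}
  \nabla h(\mathbf v)=\sqrt\kappa\,\E[(F_{\mathbf v}-h(\mathbf v))\mathbf Z],
\end{align*}
so $h$ is $C\sqrt\kappa$-Lipschitz by the Cauchy--Schwarz inequality. By
Gaussian concentration, $h(\mathbf V)$ is $C\kappa$-subgaussian. Adding the two
fluctuations proves the claim. Hence \eqref{eq:HW} applies to $\sign(\bX)$ with
$K=C\kappa$.

Let $\bG=\E\sign(\bX)\sign(\bX)^\top$. The arcsine law
\cite[Lemma 3.6.6]{vershynin} states that
$\bS=\sin(\frac\pi2\bG)=\sum_{k\ge1}c_k\bG^{\odot k}$, and the Taylor
coefficients satisfy $\sum_{k\ge l}|c_k|\le C2^{-l}$. Form disjoint groups of
$m_l=\lceil m2^{-l}\rceil$ samples, for $l=1,\dots,J$. Let $\hat{\bG}_l$ be the
average of $\sign(\bX^i)\sign(\bX^i)^\top$ over group $l$, and set
\begin{align*}
  \bT=\sum_{k=1}^Jc_k\,\hat{\bG}_1\odot\dots\odot\hat{\bG}_k .
\end{align*}
By independence, $\E\bT=\sum_{k\le J}c_k\bG^{\odot k}$, which gives the bound
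on the bias. Moreover,
\begin{align*}
  \bT-\E\bT=\sum_{l=1}^J(\hat{\bG}_l-\bG)\odot\bM_l,\qquad
  \bM_l=\sum_{k=l}^Jc_k\,\hat{\bG}_1\odot\dots\odot\hat{\bG}_{l-1}
  \odot\bG^{\odot(k-l)} .
\end{align*}
By Schur's theorem, the entry-wise product with a correlation matrix does not
increase the operator norm. It does not increase the Frobenius norm either.
Hence $\|\bA\odot\bM_l\|\le C2^{-l}\|\bA\|$ and
$\|\bA\odot\bM_l\|_F\le C2^{-l}\|\bA\|_F$.

Condition on the first $l-1$ groups, which determine $\bM_l$. If
$\|\bA\|\le cm/\kappa^2$, we may apply \eqref{eq:HW} with the matrix
$\bA\odot\bM_l/m_l$ to each sample of group $l$. The conditional expectation of
$\exp\langle\bA\odot\bM_l,\hat{\bG}_l-\bG\rangle$ is then at most
$\exp(C\kappa^42^{-l}\|\bA\|_F^2/m)$. Using this for $l=J,\dots,1$ completes
the proof.
\end{proof}

\paragraph{Making the posterior subgaussian.} The next proposition is the main
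step. It says that logarithmically many observations reduce an arbitrary prior
to a subgaussian one.

We work in the following setting. Let $\Omega$ be a finite set, let $\theta$
map $\Omega$ into a Euclidean space, and let $\cC$ be the convex hull of
$\theta(\Omega)$. For each $\omega\in\Omega$, let $P_\omega$ be the law of a
random vector $T$ with mean $\theta(\omega)$. We assume that, for some
$\Lambda>0$,
\begin{align}\label{eq:noise}
  \E_{P_\omega}\exp\big(\Lambda\langle a,T-\theta(\omega)\rangle\big)
  \le\exp(\Lambda|a|^2/2)\quad\text{for all }a\in\cC-\cC,\ \omega\in\Omega .
\end{align}

\begin{proposition}\label{prop:local}
Assume \eqref{eq:noise}, and let $\rho$ be the Euclidean diameter of $\cC$. Let
$\omega$ have any law $\nu$ on $\Omega$. Given $\omega$, let $T_1,\dots,T_t$ be
independent with law $P_\omega$. Then there is a randomized function
$\hat\omega\in\Omega$ of $T_1,\dots,T_t$, depending on $\nu$, such that for
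every loss $d\colon\Omega^2\to[0,d_0]$,
\begin{align*}
  \E\,d(\omega,\hat\omega)\le\sup_\pi\ \E_{\pi\otimes\pi}\,d
  +d_0\,\rho\sqrt{\Lambda2^{-t}} .
\end{align*}
The supremum runs over all laws $\pi$ on $\Omega$ under which $\theta$ is
$\sqrt{240t/\Lambda}$-subgaussian.
\end{proposition}

One cannot simply condition on all the data, because the posterior may then be
split between distant points. We condition on a short summary instead and
measure progress by a rate--distortion functional. For $\omega\sim\nu$, write
$\theta=\theta(\omega)$ and $\mu=\E\theta$, and put
\begin{align*}
  \ell(a,x)=\langle a,x-\mu\rangle-\tfrac12|a|^2
  =\tfrac12|x-\mu|^2-\tfrac12|x-\mu-a|^2 .
\end{align*}
For $\beta>0$, define
\begin{align*}
  G_\beta(\nu)=\sup_S\ \big\{\beta\,\E\ell(S,\theta)-I(\omega;S)\big\},
\end{align*}
where $S$ runs over all finitely valued random vectors coupled with $\omega$.
Clearly $0\le G_\beta(\nu)\le\beta\rho^2/2$.

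For a finitely supported probability measure $Q$ on the Euclidean space, let
\begin{align*}
  \Psi(x)=\log\sum_aQ(a)e^{\beta\ell(a,x)},\qquad
  Q_x(a)=Q(a)e^{\beta\ell(a,x)-\Psi(x)} .
\end{align*}
The function $\Psi$ is convex. By \eqref{eq:gibbs} and \eqref{eq:radius},
\begin{align}\label{eq:dual}
  G_\beta(\nu)=\sup_Q\ \E\Psi(\theta).
\end{align}
This supremum is attained by a finitely supported $Q$ on $\cC-\mu$. Indeed,
projecting $a$ onto $\cC-\mu$ does not decrease any $\ell(a,\theta(\omega))$.
The vectors $(e^{\beta\ell(a,\theta(\omega))})_{\omega\in\Omega}$ with
$a\in\cC-\mu$ have a compact convex hull, on which the objective is continuous.
We call such a $Q$ \emph{optimal}.

The first lemma below rests on the classical optimality condition of
rate--distortion theory \cite{berger}. Related decompositions of a measure into
pieces with small average covariance appear in \cite{eldan,elalaoui}.

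\begin{lemma}\label{lem:mixture}
Every law $\nu$ on $\Omega$ is a finite mixture $\nu=\sum_aQ(a)\nu_a$ such that
$\theta$ is $\beta^{-1/2}$-subgaussian under each $\nu_a$ and
$\sum_aQ(a)D(\nu_a\|\nu)\le G_{2\beta}(\nu)$.
\end{lemma}

\begin{proof}
Let $Q$ be optimal for $G_\beta(\nu)$, and put
$h(a)=\E e^{\beta\ell(a,\theta)-\Psi(\theta)}$. Differentiating the objective
in \eqref{eq:dual} along $(1-\epsilon)Q+\epsilon\delta_a$ at $\epsilon=0$ gives
$h(a)\le1$ for every vector $a$. Since $\sum_aQ(a)h(a)=1$, we have $h=1$ on the
support of $Q$. For $a$ in this support,
\begin{align*}
  \nu_a(\omega)=\nu(\omega)\,e^{\beta\ell(a,\theta(\omega))-\Psi(\theta(\omega))}
\end{align*}
is thus a probability measure. For every $v$,
\begin{align*}
  \E_{\nu_a}\exp\big(\beta\langle v,\theta-\mu-a\rangle-\beta|v|^2/2\big)
  =h(a+v)\le1 .
\end{align*}
Letting $v\to0$ shows that $\theta$ has mean $\mu+a$ under $\nu_a$. The display
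then says that $\theta$ is $\beta^{-1/2}$-subgaussian.

Given $\omega$, draw $S\sim Q_\theta$. Then $S$ has law $Q$, and $\nu_a$ is the
law of $\omega$ given $S=a$. By \eqref{eq:radius},
$\beta\E\ell(S,\theta)-I(\omega;S)=\E\Psi(\theta)\ge0$. Consequently,
\begin{align*}
  G_{2\beta}(\nu)\ge2\beta\E\ell(S,\theta)-I(\omega;S)\ge I(\omega;S)
  =\sum_aQ(a)D(\nu_a\|\nu).
\end{align*}
\end{proof}

The variable $S$ in this proof depends on the unknown $\theta$. We now draw it
using an observation $T$ in place of $\theta$. This still halves the
functional, at the price of a slight decrease in $\beta$. The effect of the
noise is bounded by an information inequality, as in the analysis of selection
bias by Russo and Zou \cite{russo}.

\begin{lemma}\label{lem:halve}
Assume \eqref{eq:noise}, and let $0<\eta\le1$ and $0<\beta\le\eta\Lambda/16$.
Let $\omega\sim\nu$ and $T\sim P_\omega$. There is a finitely valued randomized
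function $S$ of $T$ such that the conditional law $\nu_S$ of $\omega$ given $S$
satisfies
\begin{align*}
  \E\,G_\beta(\nu_S)\le\tfrac12\,G_{(1+\eta)^2\beta}(\nu).
\end{align*}
\end{lemma}

\begin{proof}
Let $Q$ be optimal for $G_\beta(\nu)$. Given $T$, draw $S\sim Q_T$. Put
\begin{gather*}
  A=\tfrac\beta2\E|S|^2,\qquad B=\beta\E\langle S,\theta-\mu\rangle,\\
  Z=\beta\E\langle S,T-\theta\rangle,\qquad H=\E\,D(Q_T\|Q),
\end{gather*}
and write $G'=G_{(1+\eta)^2\beta}(\nu)$. By data processing and
\eqref{eq:radius}, $I(\omega;S)\le H$. Since $\Psi$ is convex and
$\E[T\mid\omega]=\theta$, we have
\begin{align}\label{eq:jensen}
  0\le G_\beta(\nu)=\E\Psi(\theta)\le\E\Psi(T)=B+Z-A-H .
\end{align}

\emph{Step 1: $\E G_\beta(\nu_S)\le Z$.} Let $\mu_S=\E[\theta\mid S]$. For each
value of $S$, couple with $\omega$ a vector $S'$ that attains $G_\beta(\nu_S)$.
We use $\mu_S-\mu+S'$ as a candidate in the definition of $G_\beta(\nu)$. Its
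mutual information with $\omega$ is at most $I(\omega;S)+I(\omega;S'\mid S)$,
and
\begin{align*}
  \ell(\mu_S-\mu+S',\theta)=\ell(\mu_S-\mu,\theta)
  +\langle S',\theta-\mu_S\rangle-\tfrac12|S'|^2 .
\end{align*}
Therefore
\begin{align*}
  G_\beta(\nu)\ge\tfrac\beta2\E|\mu_S-\mu|^2-I(\omega;S)+\E G_\beta(\nu_S).
\end{align*}
Since $\frac12|\mu_S-\mu|^2\ge\langle S,\mu_S-\mu\rangle-\frac12|S|^2$, the
right-hand side is at least $B-A-H+\E G_\beta(\nu_S)$. Comparing with
\eqref{eq:jensen} proves the claim.

\emph{Step 2: $0\le Z\le\eta A/4$.} By the definition of $Q_x$ and
\eqref{eq:jensen},
\begin{align*}
  0\le\E\,D(Q_T\|Q_\theta)=Z-\E\Psi(T)+\E\Psi(\theta)\le Z .
\end{align*}
The support of $Q$ lies in $\cC-\cC$, which is convex and contains $0$. As
$2\beta\le\Lambda$, we may apply \eqref{eq:noise} to $2\beta a/\Lambda$ for
every $a$ in this support. Hence, for fixed $\omega$, the function
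\begin{align*}
  f(T,S)=2\beta\langle S,T-\theta\rangle-2\beta^2|S|^2/\Lambda
\end{align*}
satisfies $\E e^f\le1$ under the product law $P_\omega\otimes Q_\theta$. Apply
\eqref{eq:gibbs} to the law of $(T,S)$ given $\omega$ and this product law, and
average over $\omega$. We obtain
\begin{align*}
  2Z-\frac{4\beta}\Lambda A\le\E\,D(Q_T\|Q_\theta)\le Z .
\end{align*}
Thus $Z\le4\beta A/\Lambda\le\eta A/4$.

\emph{Step 3: $\eta A\le G'+2Z$.} The candidate $S/(1+\eta)$ in the definition
of $G'$ gives $G'\ge(1+\eta)B-A-H$. By \eqref{eq:jensen}, $B\ge A+H-Z$. Hence
\begin{align*}
  G'\ge\eta(A+H)-(1+\eta)Z\ge\eta A-2Z .
\end{align*}

Steps 2 and 3 give $4Z\le G'+2Z$, that is, $Z\le G'/2$. Step 1 completes the
proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Put $\eta=1/t$ and $\beta_j=(1+\eta)^{-2j}\Lambda/(16t)$, and let
$\nu^{(0)}=\nu$. For $j=1,\dots,t$, apply Lemma \ref{lem:halve} to
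$\nu^{(j-1)}$, $\beta_j$ and $T_j$. Call the result $S_j$, and let $\nu^{(j)}$
be the conditional law of $\omega$ given $S_1,\dots,S_j$. The lemma applies
because $T_j$ has law $P_\omega$ given $\omega,S_1,\dots,S_{j-1}$. It follows
that
\begin{align*}
  \E\,G_{\beta_t}(\nu^{(t)})\le2^{-t}G_{\beta_0}(\nu)\le2^{-t}\Lambda\rho^2 .
\end{align*}

Draw $\hat\omega$ from $\nu^{(t)}$. Given $S_1,\dots,S_t$, the pair
$(\omega,\hat\omega)$ has law $\nu^{(t)}\otimes\nu^{(t)}$. Decompose
$\nu^{(t)}=\sum_aQ(a)\nu_a$ by Lemma \ref{lem:mixture} with $\beta=\beta_t/2$.
Since $2/\beta_t\le32e^2t/\Lambda\le240t/\Lambda$, each $\nu_a$ is admissible
in the supremum. By Pinsker's and Jensen's inequalities,
\begin{align*}
  \E_{\nu^{(t)}\otimes\nu^{(t)}}\,d
  &\le\sum_aQ(a)\big(\E_{\nu_a\otimes\nu_a}\,d
    +d_0\,\mathrm{TV}(\nu_a,\nu^{(t)})\big)\\
  &\le\sup_\pi\E_{\pi\otimes\pi}\,d+d_0\sqrt{G_{\beta_t}(\nu^{(t)})}.
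\end{align*}
Taking expectations proves the claim.
\end{proof}

It remains to combine Lemma \ref{lem:stat} with Proposition \ref{prop:local}
and to remove the dependence on the prior.

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Let $t=J=\lceil C_0L\rceil$ for a large absolute constant $C_0$, and put
$m=\lfloor n/t\rfloor-J$. Since $n\ge CL^2$, we have $m\ge n/(4t)$. Split the
samples into $t$ batches of size $m+J$, and compute the statistic of Lemma
\ref{lem:stat} on each of them.

Let $\Omega\subset\cK$ be finite, and set $\theta(\bS)=\E_{\bS}\bT$. By the
choice of $J$, we have $\|\theta(\bS)-\bS\|_F\le n^{-1/2}$. Hence $\rho\le4p$,
and all elements of $\cC-\cC$ have operator norm at most $3\kappa$. Lemma
\ref{lem:stat} therefore gives \eqref{eq:noise} with $\Lambda=cm/\kappa^4$.
Since $\Lambda\le n$, the choice of $t$ ensures
$\rho\sqrt{\Lambda2^{-t}}\le1/(\kappa np)$.

Under any law on $\Omega$, the matrix $\bS-\theta(\bS)$ is
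$n^{-1/2}$-subgaussian by Hoeffding's lemma. By H\"older's inequality, the sum
of a $\sigma_1$-subgaussian and a $\sigma_2$-subgaussian vector is
$(\sigma_1+\sigma_2)$-subgaussian. So if $\theta(\bS)$ is
$\sqrt{240t/\Lambda}$-subgaussian, then $\bS$ is
$C\kappa^2L/\sqrt n$-subgaussian. Let $R$ denote the bound claimed in the
theorem. Proposition \ref{prop:local} with $d(\bS,\bS')=\tn{\bS-\bS'}$ shows
that every prior on $\Omega$ admits a randomized $\Omega$-valued estimator with
average risk at most $R$.

There are finitely many parameters, sign patterns and outputs. By von Neumann's
minimax theorem, a single randomized estimator has risk at most $R$ at every
point of $\Omega$. Replacing it by its conditional mean given the signs does
not increase the risk. The result is a map from $\{-1,1\}^{p\times n}$ to the
closed convex hull of $\cK$. These maps form a compact set. For each
$\bS\in\cK$, the maps with risk at most $R$ at $\bS$ form a closed subset, and
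we have shown that any finitely many of these subsets intersect. Hence all of
them do.
\end{proof}

\subsection{Dithered quantization}

Dithering removes the restrictions to Gaussian vectors and to known variances.
We use the two-bit quantizer of \cite{dmr}, which records
\begin{align}\label{eq:dither}
  \sign(\bX^k+\boldsymbol\tau^k),\quad\sign(\bX^k+\bar{\boldsymbol\tau}^k),
  \qquad k=1,\dots,n.
\end{align}
The dithers are uniform on $[-\lambda,\lambda]^p$ and independent of each other
and of the samples. The estimator does not need to know their values.

\begin{theorem}\label{thm:dither}
Let $\cK$ be any non-empty bounded set of $p\times p$ covariance matrices, and
let $K>0$. Put $L=\log(2np)$ and $\lambda=K\sqrt{2L}$, and assume $n\ge CL$.
For every norm there is an estimator $\hat{\bS}$ based on \eqref{eq:dither}
such that
\begin{align*}
  \E\,\tn{\hat{\bS}-\bS}\le w\Big(\cK,\frac{CK^2L^2}{\sqrt n}\Big)
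  +\frac{\diam(\cK)}{np}
\end{align*}
whenever $\bX$ is centered, has covariance $\bS\in\cK$, and has the convex
concentration property with constant $K$.
\end{theorem}

Suppose that $\cK$ is convex with eigenvalues in $[1/\kappa,\kappa]$, and take
$K^2=2\kappa$, which covers the Gaussian distributions. By \eqref{eq:scaling},
\eqref{eq:diam} and Theorem \ref{thm:lower}, the bound is then at most
$C\kappa^2L^3R_n(\cK)$. Thus two bits per entry from any of these distributions
are nearly as good as unquantized Gaussian samples.

\begin{proof}
Let $Y_i=\lambda\sign(X_i+\tau_i)$ if $|X_i|\le\lambda$, and let $Y_i=X_i$
otherwise. Define $\bar{\mathbf Y}$ in the same way from
$\bar{\boldsymbol\tau}$. Given $\bX$, the entries of $\mathbf e=\mathbf Y-\bX$
and $\bar{\mathbf e}=\bar{\mathbf Y}-\bX$ are independent and centered, and
they are $\lambda$-subgaussian by Hoeffding's lemma. In particular,
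$\E\mathbf Y\bar{\mathbf Y}^\top=\bS$. For symmetric $\bA$,
\begin{align*}
  \langle\bA,\mathbf Y\bar{\mathbf Y}^\top-\bS\rangle
  =\langle\bA,\bX\bX^\top-\bS\rangle+\mathbf e^\top\bA\bX
  +\bar{\mathbf e}^\top\bA\bX+\bar{\mathbf e}^\top\bA\mathbf e .
\end{align*}
We separate the four terms by H\"older's inequality. The first is controlled by
\eqref{eq:HW}. In each of the others we integrate out the left factor. This
leaves $\E\exp(8\lambda^2\|\bA\boldsymbol\xi\|_2^2)$, where
$\boldsymbol\xi\in\{\bX,\mathbf e\}$ is centered and $C\lambda$-subgaussian.
If $\mathbf g$ is an independent standard Gaussian vector and
$\|\bA\|\le c/\lambda^2$, then
\begin{align*}
  \E e^{8\lambda^2\|\bA\boldsymbol\xi\|_2^2}
  =\E e^{4\lambda\,\mathbf g^\top\bA\boldsymbol\xi}
  \le\E e^{C\lambda^4\|\bA\mathbf g\|_2^2}\le e^{C\lambda^4\|\bA\|_F^2}.
\end{align*}
Altogether,
$\E\exp\langle\bA,\mathbf Y\bar{\mathbf Y}^\top-\bS\rangle
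\le\exp(C\lambda^4\|\bA\|_F^2)$ for such $\bA$.

Let $\Omega$ be a finite set of admissible laws of $\bX$, and let
$\theta(\omega)$ be the covariance of $\omega$. Then
$\|\theta(\omega)\|\lesssim K^2$ and $\rho\lesssim K^2\sqrt p$. Form
$t=\lceil C_0L\rceil$ batches of $m=\lfloor n/t\rfloor$ samples, and let $T_j$
be the symmetrized average of $\mathbf Y\bar{\mathbf Y}^\top$ over batch $j$.
Then \eqref{eq:noise} holds with $\Lambda=cm/\lambda^4$. Moreover,
$\sqrt{240t/\Lambda}\lesssim K^2L^2/\sqrt n$ and
$\rho\sqrt{\Lambda2^{-t}}\le1/(2np)$.

We apply the rule from Proposition \ref{prop:local} with
$\lambda\sign(\bX+\boldsymbol\tau)$ and
$\lambda\sign(\bX+\bar{\boldsymbol\tau})$ in place of $\mathbf Y$ and
$\bar{\mathbf Y}$. Its input changes only if some $|X_i^k|$ exceeds $\lambda$,
which has probability at most $2np\,e^{-\lambda^2/K^2}=1/(2np)$. The claimed
bound therefore holds on average under every prior on $\Omega$. The last
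paragraph of the proof of Theorem \ref{thm:sign} now gives one estimator for
all admissible laws.
\end{proof}

We close with three limitations. Our estimators depend on $\cK$ and on the
norm, and we have no efficient algorithm for them. We do not know which of the
logarithmic factors are necessary. Finally, for non-convex classes we have only
shown that the width is an upper bound. Whether Corollary \ref{cor:main} has an
analogue for all classes of well-conditioned correlation matrices is not
settled here.

\end{document}
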